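# One Inequality for Threshold Rounding in Constrained Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many constrained submodular minimization problems are solved by relaxing to a covering polytope and thresholding the fractional solution. Iyer, Jegelka and Bilmes showed that, under constraints $x(W)\ge b_W$, this loses a factor of at most $\max_W(|W|-b_W+1)$, and that this factor is the integrality gap when the sets $W$ are disjoint. Their analysis first bounds the threshold and then bounds the cost of rounding at that threshold. We replace both steps by a single inequality, about a single constraint, averaged over all thresholds. The inequality holds for every nonnegative set function. Hence the same argument covers non-monotone costs under up-monotone constraints, for which they needed a separate reduction.

## 1 INTRODUCTION

Submodular functions describe costs that can be shared. Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is *submodular* if, for each $j$, the gain $f(X\cup\{j\})-f(X)$ does not increase as $X\subseteq V\setminus\{j\}$ grows. It is *monotone* if all gains are nonnegative. Throughout, $f\ge0$ and $f(\emptyset)=0$. For a nonempty family $\mathcal C\subseteq 2^V$, we consider

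$$\text{Problem 1:}\qquad \min_{X\in\mathcal C}f(X).$$

**Applications.** The main theorem of Iyer, Jegelka and Bilmes [7, Theorem 1] bounds the loss of relaxation and rounding for Problem 1. They apply it to covers, matroid bases, spanning trees, paths and cuts, among other constraints.

**Previous Work.** Threshold rounding for set cover goes back to Hochbaum [5]. For multicovers with linear costs, Peleg, Schechtman and Wool [10] obtained the factor $\Delta-b+1$, where $\Delta$ bounds the constraint sizes and $b$ is the least demand (see also [4, Lemma 1]). Submodular costs were treated for vertex and set covers in [3, 6]. The greedy method of [8] gives the weaker factor $\max_W|W|$.

The closest work is [7] itself, which contains the only earlier proof of the full theorem known to us. Like [10], it shows that a certain threshold is low enough to satisfy every constraint. A separate lemma then bounds the cost of rounding at that threshold. Table 1 compares this with our proof.

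| Step | Proof in [7] | This paper |
|---|---|---|
| Bound on the threshold | Worst case of the $b_W$-th largest entry in each $W$ | Not needed |
| Bound on the cost | Homogeneity and monotonicity of the Lovász extension, applied at that threshold | Average of Eqn. (3) |
| Non-monotone costs | Auxiliary function, evaluated by submodular minimization | Same inequality |
| Lower bound on the gap | Explicit example | Same example |

*Table 1: Ingredients of the two proofs.*

Our tools are classical. Averaging over a uniform threshold is a standard way to use the Lovász extension [9, 1]. Looking at the last infeasible level set is familiar from the bottleneck theory of Edmonds and Fulkerson [2]. Our contribution is their combination in Eqn. (3). The lower-bound example is that of [7]. No cited result is used in any proof.

**Paper Roadmap.** Section 2 gives the definitions. Section 3 proves the inequality (Lemma 1), states the theorem, and adds two corollaries. Lemma 1 and the short Appendix A together form the complete proof of the theorem.

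## 2 CONTINUOUS RELAXATIONS

**Convex relaxation.** The *level sets* of $x\in[0,1]^n$ are the nested sets $X_\theta=\{i:x_i\ge\theta\}$, for $\theta\in[0,1]$. Write $x(W)=\sum_{i\in W}x_i$. Both the Lovász extension $\breve f$ and $x(W)$ are averages over level sets:

$$\breve f(x)=\int_0^1 f(X_\theta)\,d\theta,\qquad x(W)=\int_0^1|X_\theta\cap W|\,d\theta. \tag{1}$$

The first formula is the definition of $\breve f$. It is the usual chain sum $\sum_j\lambda_jf(Y_j)$, where $\lambda_j$ is the length of the interval on which $X_\theta=Y_j$. In particular, $\breve f(1_X)=f(X)$. The second formula holds because $i\in X_\theta$ exactly when $\theta\le x_i$.

**Constraints.** Let $\widehat{\mathcal C}$ be the family of all supersets of members of $\mathcal C$. We call $\mathcal C$ *up-monotone* if $\mathcal C=\widehat{\mathcal C}$. As in [7], the relaxed polytope is assumed to have the form

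$$\widehat{\mathcal P}=\{x\in[0,1]^n: x(W)\ge b_W\text{ for all }W\in\mathcal W\}, \tag{2}$$

with $\mathcal W\neq\emptyset$ and integers $1\le b_W\le|W|$. (Constraints with $b_W\le 0$ are vacuous and are discarded.) We require only that $X\in\widehat{\mathcal C}$ if and only if $|X\cap W|\ge b_W$ for all $W\in\mathcal W$. This holds in particular when $\widehat{\mathcal P}=\operatorname{conv}\{1_X:X\in\widehat{\mathcal C}\}$. Put

$$\alpha=\max_{W\in\mathcal W}\,(|W|-b_W+1).$$

**Rounding.** Given $\hat x\in\widehat{\mathcal P}$, the *$\theta$-rounding scheme* takes the smallest level set of $\hat x$ that lies in $\widehat{\mathcal C}$. One exists because $X_0=V$. The scheme returns any subset $\hat Y\in\mathcal C$ of this level set.

The *integrality gap* is

$$\mathcal I=\sup_f\ \frac{\min_{X\in\mathcal C}f(X)}{\min_{x\in\widehat{\mathcal P}}\breve f(x)},$$

where $f$ ranges over monotone submodular functions and ratios $0/0$ are omitted.

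## 3 CONSTRAINED MINIMIZATION

The level sets of a fractional solution satisfy each constraint on average. We need this for only one constraint.

**Lemma 1.** *Let $f$ be nonnegative, but not necessarily monotone or submodular. Let $x\in\widehat{\mathcal P}$, and let $m$ be the least value of $f$ on the level sets of $x$ that lie in $\widehat{\mathcal C}$. Then $m\le\alpha\breve f(x)$.*

*Proof.* Choose a constraint $W$ violated by the largest level set outside $\widehat{\mathcal C}$ (any $W$, if there is no such level set). The level sets are nested, so all those outside $\widehat{\mathcal C}$ violate $W$. Hence, for every $\theta$,

$$\alpha f(X_\theta)\ \ge\ m\,\bigl(|X_\theta\cap W|-b_W+1\bigr). \tag{3}$$

Indeed, if $X_\theta\notin\widehat{\mathcal C}$, the bracket is at most $0$. If $X_\theta\in\widehat{\mathcal C}$, the bracket is at most $\alpha$ and $f(X_\theta)\ge m$. Integrating with Eqn. (1) gives $\alpha\breve f(x)\ge m\,(x(W)-b_W+1)\ge m$. □

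This yields the main theorem of [7]. We include the factor $\beta$ that they allow for an inexact solution of the relaxation.

**Theorem 1** ([7])**.** *Let $f$ be monotone submodular, and let the constraints be described by Eqn. (2). Then $\theta$-rounding has approximation factor $\alpha$. More precisely, if $\hat x\in\widehat{\mathcal P}$ and $\breve f(\hat x)\le\beta\min_{x\in\widehat{\mathcal P}}\breve f(x)$ for some $\beta\ge1$, then*

$$f(\hat Y)\le\alpha\beta\min_{X\in\mathcal C}f(X).$$

*Moreover, $\mathcal I\le\alpha$, with equality if the sets in $\mathcal W$ are pairwise disjoint.*

Appendix A reads off the upper bounds from Lemma 1 and checks the matching example. The rest of this section is not needed for that proof.

### 3.1 NON-MONOTONE FUNCTIONS

For non-monotone costs, [7] passes to the function $X\mapsto\min_{Y\supseteq X}f(Y)$, each value of which is a submodular minimization problem. (Non-monotone set cover was treated earlier in [6].) With Lemma 1 we can work with $f$ itself.

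**Corollary 1.** *If $\mathcal C$ is up-monotone, Theorem 1 holds for all nonnegative submodular $f$, provided the rounding returns the cheapest level set in $\mathcal C$. The gap may also be taken over this larger class.*

*Proof.* The returned set has cost $m$, so Eqn. (4) of Appendix A holds unchanged. The lower-bound example there belongs to the larger class. □

The two-step analysis does not extend directly to such functions, since its cost estimate $f(X_\theta)\le\breve f(x)/\theta$ fails. For the cut function of a single edge and $x=(\frac12,\frac12-\epsilon)$, we have $f(X_{1/2})=1$ but $\breve f(x)=\epsilon$.

### 3.2 OVERLAPPING CONSTRAINTS

Without disjointness, $\alpha$ can exceed the gap. For example, the system $x_1\ge1$, $x_1+x_2\ge1$ has $\alpha=2$ and gap $1$. The exact value depends on the *blocker* $\mathcal B$, the family of inclusion-minimal sets that meet every member of $\mathcal C$. Let $\rho=\max_{B\in\mathcal B}|B|$. The approximation factor $\rho$ is known [6, 8]; see Santiago and Shepherd [11] for the blocker formulation.

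**Corollary 2.** *For every system of the form (2), $\mathcal I=\rho$.*

*Proof.* A set lies outside $\widehat{\mathcal C}$ exactly when its complement meets every member of $\mathcal C$, that is, when it misses some $B\in\mathcal B$. So the constraints $x(B)\ge1$, $B\in\mathcal B$, also describe $\widehat{\mathcal C}$. They hold on $\widehat{\mathcal P}$: the set $V\setminus B$ violates some $W\in\mathcal W$, and then $x(B)\ge x(W)-|W\setminus B|\ge1$. Theorem 1, applied to this weaker relaxation, gives $\mathcal I\le\rho$.

Conversely, take $B\in\mathcal B$ with $|B|=\rho$. By minimality, $(V\setminus B)\cup\{i\}\in\widehat{\mathcal C}$ for each $i\in B$. The characteristic vectors of these sets average to the point $x^B$ of Appendix A, which therefore lies in $\widehat{\mathcal P}$. Eqn. (5) gives $\mathcal I\ge\rho$. □

## 4 DISCUSSION

The proof in [7] is already elementary, and we have kept its lower-bound example. The simplification is in the upper bound. Two estimates linked by a threshold become one inequality, which uses no order statistics and no property of the Lovász extension beyond its definition. The proof also isolates the role of each hypothesis. Nonnegativity gives the factor $\alpha$. Monotonicity justifies choosing the smallest feasible level set and pruning it. Submodularity serves only to make the relaxation convex.

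## A Proof of Theorem 1

*Proof.* The set $\hat Y$ is contained in every level set of $\hat x$ that lies in $\widehat{\mathcal C}$. So monotonicity and Lemma 1 give

$$f(\hat Y)\ \le\ m\ \le\ \alpha\breve f(\hat x)\ \le\ \alpha\beta\min_{X\in\mathcal C}f(X), \tag{4}$$

where the last step uses $1_X\in\widehat{\mathcal P}$ for $X\in\mathcal C$. For an optimal $\hat x$, the first two inequalities show that $\mathcal I\le\alpha$.

Now let the sets in $\mathcal W$ be disjoint. Following [7], choose $W$ attaining $\alpha$ and $B\subseteq W$ with $|B|=\alpha$. Every member of $\mathcal C$ meets $B$, since $|W\setminus B|=b_W-1$. Let $x^B$ equal $1/|B|$ on $B$ and $1$ elsewhere. Then $x^B(W)=b_W$, and $x^B(W')=|W'|$ for every other $W'\in\mathcal W$, so $x^B\in\widehat{\mathcal P}$.

The function $f(X)=\min\{1,|X\cap B|\}$ is monotone submodular. A level set of $x^B$ meets $B$ exactly when $\theta\le1/|B|$. Therefore

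$$\min_{X\in\mathcal C}f(X)=1,\qquad \breve f(x^B)=1/|B|, \tag{5}$$

and $\mathcal I\ge|B|=\alpha$. □
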